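\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\hg}{\widehat\gamma}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\title{The limit laws of the Hill estimator\\ and the exact role of the second order condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theorems for the Hill estimator start from an assumption on the tail, usually second order regular variation, and end with a normal law. We solve the converse problem. Let the observations have an arbitrary distribution, and let the number $k$ of order statistics be nondecreasing and regularly varying with index less than one, e.g. $k=[n^\theta]$. We prove that a nondegenerate limit of the Hill estimator, under any centering and scaling, is normal, lognormal, or stable and totally skewed to the right. All these laws occur. We find the domains of attraction of the non-normal laws and, under a weak growth condition, of the normal law. For regularly varying tails only the normal law is left. This holds for every nondecreasing $k$, and also for the generalized Hill estimators. If the centering is the true index, the mere existence of a limit forces the rate $\sqrt k$, the classical variance and a second order expansion of the tail. Thus the von Mises condition, the normality of the limit and the rate can all be removed from the hypotheses of a theorem of Geluk, de Haan, Resnick and St\u aric\u a. In contrast, if $k$ may drop by slightly more than $\sqrt k$ in one step, every probability law is a limit law.
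\end{abstract}

\section{Introduction and preliminaries}

Inference on the extreme value index rests on a normal approximation, which is usually derived from a second order condition. Jordanova and Stehl\'\i k \cite{JS} asked how much of this condition is needed. Using only Karamata's representation, they obtained a normal limit when first the sample size and then the number of order statistics tends to infinity. They also disputed a theorem of Geluk et al. \cite{GHRS}, which makes asymptotic normality with a nonzero mean equivalent to second order regular variation. Behind both points lies a question that was answered long ago for sums and for maxima: which limit laws can the statistic have at all, and what does the existence of a limit say about the underlying distribution?

Let $X,X_1,X_2,\dots$ be positive i.i.d. random variables with c.d.f. $F$, and let $X_{(1,n)}\le\dots\le X_{(n,n)}$ be the order statistics. The Hill estimator \cite{Hill} and the generalized Hill estimator \cite{BSS,BGP,PV} are
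$$\hg_{k,n,0}=\frac1k\sum_{i=1}^k\ln\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}},\qquad
\hg_{k,n,p}=\frac1p\left(1-\Big[\frac1k\sum_{i=1}^k\Big(\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}}\Big)^p\Big]^{-1}\right),\quad p\ne0 .$$
Throughout, $k=k_n\to\infty$ and $k_n/n\to0$.

Our main result, Theorem \ref{main}, lists all nondegenerate limits of $(\hg_{k,n,0}-b_n)/a_n$ along regular sequences $k$, with no assumption on $F$, $a_n>0$ or $b_n$. They are the normal law, the lognormal laws, and the stable laws that are totally skewed to the right.

Earlier work gives conditions for particular limits. For regularly varying tails, asymptotic normality is studied in \cite{CM,HT,HR}, and Cs\"org\H o and Viharos \cite{CV} showed that it can fail. Stable limits for related statistics appear in \cite{DG,KOV}. The closest converse results are those of \cite{GHRS}, recalled below, and the Tauberian theorems of Segers \cite{Seg} for the bias. Cs\"org\H o, Haeusler and Mason \cite{CHM} described the subsequential limits of sums of the $k$ largest observations, and our Proposition \ref{limits} is a statement of their kind.

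For a single intermediate order statistic, Chibisov \cite{Chi} and Wu \cite{Wu} showed that regular ranks allow only normal, lognormal and reflected lognormal limits, while Balkema and de Haan \cite{BH} showed that irregular ranks allow any limit. We borrow from this theory the idea of comparing neighbouring sample sizes. There the comparison gives a pointwise functional equation, since an order statistic is a monotone function of one asymptotically normal variable. The Hill estimator is asymptotically a non-monotone function of such a variable plus an independent noise of unknown law. We therefore get only an identity between distributions, and the main step is to solve it.

Section 2 solves this identity. Section 3 proves the classification. Section 4 treats regularly varying tails and the second order condition, and settles the objection raised in \cite{JS}. Section 5 shows that the condition on the drops of $k$ cannot be much weakened.

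We write $Z$ and $Y$ for independent standard normal variables. The \emph{type} of $W$ is the set of laws of $B+AW$ with $A>0$, $B\in\R$. A law is \emph{lognormal} if it has the type of $e^{\lambda Z}$ for some $\lambda>0$. We use freely the convergence of types theorem and the standard facts on regular variation in \cite{BGT}.

\subsection{Admissible numbers of order statistics}

\begin{df}
The sequence $k$ is \emph{admissible} if it is regularly varying with index $\theta\in[0,1)$ and $(k_n-k_{n+1})_+=o(\sqrt{k_n})$.
\end{df}

The last condition holds for every nondecreasing sequence. Put $Q(u)=\ln F^{\leftarrow}(1-u)$ for $0<u\le1/2$ and $Q(u)=Q(1/2)$ for $u>1/2$. Let
$$u_n=\frac kn,\qquad u_n(z)=u_n\Big(1+\frac z{\sqrt k}\Big),\qquad \Delta_n(z)=Q(u_n)-Q(u_n(z)),\qquad d_n=Q(u_n/2)-Q(u_n).$$
The function $\Delta_n$ is nondecreasing and $\Delta_n(0)=0$.

Define $m(u)=\min\{m:u_m\le u\}$ and $\kappa(u)=k_{m(u)}$. If $k$ is admissible or nondecreasing, the relative downward steps of $u_m$ are $o(k_m^{-1/2})$. Hence
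\begin{equation}\label{hit}
u_{m(u)}=u\big(1+o(\kappa(u)^{-1/2})\big),\qquad u\to0 .
\end{equation}
We call $m=m_n$ a \emph{$z$-neighbour} of $n$ if $k_m\sim k_n$ and $u_m=u_n(z+o(1))$.

Let $k$ be admissible. Then $u_n$ is regularly varying with negative index. So $m(u_n)\sim n$, and $\kappa$ is regularly varying at zero with index $-\theta/(1-\theta)$. By \eqref{hit}, $n[z]:=m(u_n(z))$ is a $z$-neighbour of $n$ for every $z\in\R$. The \emph{ladder} starting at $n$ and its increments are
$$n_0=n,\qquad n_{j+1}=n_j[-1],\qquad \delta_j=Q(u_{n_{j+1}})-Q(u_{n_j}).$$
The points $u_{n_j}$ decrease to zero by relative steps $(1+o(1))k_{n_j}^{-1/2}$. As $\kappa\ge(1-o(1))k_n$ on $[u_n/2,u_n]$, the first $J=[\sqrt{k_n}/4]$ steps stay in this interval for large $n$. Thus
\begin{equation}\label{ladder}
\delta_0+\dots+\delta_{J-1}\le d_n .
\end{equation}

\subsection{The Poisson representation}

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process. The total variation distance between the $k+1$ smallest of $n$ uniform variables and $(\Gamma_i/n)_{i\le k+1}$ tends to zero (see \cite{Reiss}). Indeed, the conditional laws given the last coordinate agree, and the last coordinates, standardized in the same way, have densities converging to the normal density. We therefore replace $\ln X_{(n-i+1,n)}$ by $Q(\Gamma_i/n)$ everywhere. With $N_n=\#\{i:\Gamma_i\le k\}$,
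$$Z_n:=\frac{\Gamma_{k+1}-k}{\sqrt k}=\frac{k-N_n}{\sqrt k}+o_P(1)\dto Z .$$
Put $f_n=(Q-Q(u_n))_+$ and $I_n=\sum_if_n(\Gamma_i/n)$. The sum $\sum_{i\le k}(Q(\Gamma_i/n)-Q(u_n))$ differs from $I_n$ by $|N_n-k|$ terms, each of modulus at most $|\Delta_n(Z_n)|$. Hence
\begin{equation}\label{dec}
S_n:=k\,\hg_{k,n,0}=I_n+(1+o_P(1))\,k\Delta_n(Z_n).
\end{equation}

\subsection{Second order regular variation and asymptotic normality}

Let $\gamma>0$ and $U(t)=F^\leftarrow(1-1/t)$. Recall that $\bar F\in RV_{-1/\gamma}$ if and only if $Q(ux)-Q(u)\to-\gamma\ln x$ as $u\to0$, for all $x>0$.

\begin{df}
The tail is \emph{second order regularly varying} if there are $\rho\le0$ and a function $\mathcal A(t)\to0$ of constant sign such that
\begin{equation}\label{2rv}
\lim_{t\to\infty}\frac{\ln U(tx)-\ln U(t)-\gamma\ln x}{\mathcal A(t)}=\int_1^xy^{\rho-1}dy,\qquad x>0 .
\end{equation}
\end{df}

The convergence is then locally uniform and $|\mathcal A|\in RV_\rho$. The condition is equivalent to its version for $\bar F$ \cite[Section 2.3]{HF}.

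Theorem 4.3 of \cite{GHRS}, as quoted in \cite{JS}, assumes the von Mises condition $xF'(x)/\bar F(x)\to1/\gamma$. It states that the tail is second order regularly varying if and only if $\sqrt k(\hg_{k,n,0}-\gamma)$ has a normal limit with nonzero mean along some regularly varying $k$ with index in $[0,1]$. We return to it in Section 4.

\section{A characterization of the linear and the exponential functions}

In this section $V$ is any random variable independent of $Z$. For a measurable function $\psi$ put
$$W_z=V+\psi(Z+z),\qquad z\in\R .$$
The laws of the $W_z$ are mutually absolutely continuous. In particular they have the same support.

\subsection{Constant scale case}

\begin{prop}\label{const}
If the laws of the $W_z$ are translates of one another, then $\psi$ is a.e. equal to an affine function.
\end{prop}

\begin{pf}
Fix $s$ so small that $Ee^{isW_0}\ne0$. Then
$$g(z)=\frac1{\sqrt{2\pi}}\int e^{is\psi(x)}e^{-(x-z)^2/2}dx$$
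has constant nonzero modulus on $\R$. It is entire, and $|g(z)|\le e^{(\mathrm{Im}\,z)^2/2}$. The entire function $g(z)\overline{g(\bar z)}$ is a nonzero constant, so $g$ has no zeros. By Hadamard's theorem $g(z)=\exp(c_0+c_1z+c_2z^2)$. The constant modulus makes $c_1$ and $c_2$ imaginary, and boundedness on the line $\mathrm{Im}\,z=1$ gives $c_2=0$.

The normal location family is complete, so $e^{is\psi(x)}$ is a.e. a multiple of $e^{c_1x}$. Thus, for each $h$, the characteristic function of $\psi(Z+h)-\psi(Z)$ has modulus one near the origin. This variable is therefore a constant $c(h)$. The function $c$ is additive and measurable, hence linear. Finally, $\psi-c$ is a.e. invariant under every translation, so it is a.e. constant.
\end{pf}

\subsection{General case}

\begin{prop}\label{rigid}
Let $\psi(x)=\varphi(x)-\sigma x$, where $\sigma\in\R$ and $\varphi$ is nondecreasing. Suppose that all $W_z$ have the same nondegenerate type. Then one of the following holds:
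\begin{enumerate}
\item[(a)] $\psi$ is affine;
\item[(b)] $V$ is constant and $\psi(x)=B+Ce^{\lambda x}$ with $C\lambda>0$.
\end{enumerate}
\end{prop}

\begin{pf}
It is enough to identify $\psi$ a.e., because $\varphi$ is monotone. Write $W=W_0$ and $W_z\deq B(z)+A(z)W$. If $A$ is constant, Proposition \ref{const} gives (a). Suppose that it is not. We denote characteristic functions by $\chi$, and note that
\begin{equation}\label{cf}
|\chi_W(A(z)s)|\le|\chi_V(s)|,\qquad z,s\in\R .
\end{equation}

\emph{Step 1. The scale is monotone.} The variables $W_z+\sigma z=V-\sigma Z+\varphi(Z+z)$ increase with $z$, and so do their quantiles. Hence $A$ is nondecreasing if $W$ is unbounded above, and nonincreasing if $W$ is unbounded below. If $W$ is bounded, equality of the supports gives $A\equiv1$. So $W$ is unbounded on exactly one side. Replacing $V$ and $\varphi(x)$ by $-V$ and $-\varphi(-x)$ if necessary, we assume that $W$ is bounded below. Then $A$ is nondecreasing, with limits $A_-<A_+$ at $-\infty$ and $+\infty$.

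\emph{Step 2. Passage to infinity.} Let $z_j\to+\infty$ or $z_j\to-\infty$, and suppose that $A_*=\lim A(z_j)\in(0,\infty]$. Put $\varphi_j(x)=(\varphi(z_j+x)-\varphi(z_j))/A(z_j)$. For each $z$,
\begin{equation}\label{blow}
\frac{V-\sigma Z}{A(z_j)}+\varphi_j(Z+z)\deq \mathrm{const}+\frac{A(z_j+z)}{A(z_j)}\,W .
\end{equation}
Taking $z=0$, we see that $\varphi_j(Z)$ is tight up to centering. Zero is a median, so it is tight. By Helly's theorem we may assume that $\varphi_j\to\varphi_*$ a.e., with $\varphi_*$ finite, nondecreasing and right-continuous.

If $A_*<\infty$, the ratio in \eqref{blow} tends to one. Proposition \ref{const} then shows that $\varphi_*(x)-\sigma x/A_*$ is affine. Its slope is zero because $W$ is bounded below. Thus
\begin{equation}\label{VW}
0<A_*<\infty\quad\Longrightarrow\quad V\deq\mathrm{const}+A_*W .
\end{equation}

\emph{Step 3. $W$ is lognormal.} Suppose that $A_+<\infty$. By \eqref{cf} and \eqref{VW}, $|\chi_W(cs)|\le|\chi_W(s)|$ for some $c\in(0,1)$ and all $s$. Iteration gives $|\chi_W|\equiv1$, which is excluded. So $A_+=\infty$.

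Now take $z_j\to+\infty$ in \eqref{blow}. We find that $\varphi_*(Z+z)$ has the type of $W$ for all $z$. Nondecreasing right-continuous functions of $Z$ with the same law coincide, so $\varphi_*(\cdot+z)$ is an affine image of $\varphi_*$. After subtracting the finite limit $\varphi_*(-\infty)$, it is a positive multiple of $\varphi_*$. This is Cauchy's equation, and its monotone solutions are exponential. So, after adding a constant to $\psi$, we have $W\deq Ce^{\lambda Z}$ with $C,\lambda>0$. Equality of the supports now gives $W_z\deq A(z)W$.

\emph{Step 4. $A_-=0$.} Suppose not. By \eqref{VW}, after moving a constant from $V$ to $\psi$, we have $V\deq A_-W$. Then $\psi\ge0$ a.e., and $\psi$ is not a.e. zero since $A$ is not constant. Let $c_j$ be the cumulants of $W$. The variable $T_z=\psi(Z+z)$ has all moments, and its cumulants are $(A(z)^j-A_-^j)c_j$. Products of cumulants are of smaller order as $z\to-\infty$, so
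\begin{equation}\label{cum}
\lim_{z\to-\infty}\frac{ET_z^j}{ET_z}=\frac{jA_-^{j-1}c_j}{c_1},\qquad j\ge1 .
\end{equation}

Choose $x_1$ so that $\psi>0$ on a subset of $(-\infty,x_1-1)$ of positive measure. We have $\psi\ge\psi(z)-|\sigma|$ on $[z,z+1]$, and $ET_z\le A(x_1)c_1$ for $z\le x_1$. So $\psi$ is bounded on $(-\infty,x_1]$, say by $K$. For $z<0$ and some $c>0$,
$$ET_z^j\le K^{j-1}ET_z+e^{zx_1-z^2/2}ET_0^j,\qquad ET_z\ge c\,e^{z(x_1-1)-z^2/2}.$$
The limit in \eqref{cum} therefore lies in $[0,K^{j-1}]$. So the cumulants of $W$ grow at most geometrically, and its moments are bounded by those of a multiple of a Poisson variable. This is false for a lognormal law.

\emph{Step 5.} By Step 4 and \eqref{cf}, $V$ is constant, and we take it to be zero. Then $\ln\psi(Z+z)\deq\ln(A(z)C)+\lambda Z$. Proposition \ref{const} gives $\psi(x)=Ce^{\pm\lambda x}$. The minus sign is impossible, since $\psi(x)+\sigma x$ is nondecreasing.
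\end{pf}

\section{The limiting distributions of the Hill estimator for an arbitrary c.d.f.}

We study the relation
\begin{equation}\label{conv}
\frac{\hg_{k,n,0}-b_n}{a_n}\dto W,\qquad W\text{ nondegenerate},
\end{equation}
and put $s_n=ka_n$. The size of $I_n$ is measured by
$$\Lambda_n(s)=n\int_0^{u_n}\min\Big\{1,\frac{(Q(v)-Q(u_n))^2}{s^2}\Big\}dv .$$
Let $\Lambda_n^*(s)$ be the same expression with $u_n/2$ in place of $u_n$. By monotonicity of $Q$, for $0<x<1$,
\begin{equation}\label{Lam}
xk\min\Big\{1,\frac{(Q(xu_n)-Q(u_n))^2}{s^2}\Big\}\le\Lambda_n(s)\le2\Lambda_n^*(s)+\frac{2kd_n^2}{s^2}.
\end{equation}

\subsection{Limits along subsequences}

The two terms in \eqref{dec} may nearly cancel, so \eqref{conv} does not bound either of them on the scale $s_n$. The next proposition gives a scale on which both are bounded.

\begin{prop}\label{tight}
If \eqref{conv} holds, then
\begin{equation}\label{star}
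\lim_{M\to\infty}\limsup_{n\to\infty}\Lambda_n^*(Ms_n)=0,
\end{equation}
and $t_n=\max(s_n,\sqrt k\,d_n)$ satisfies
\begin{equation}\label{T}
\lim_{M\to\infty}\limsup_{n\to\infty}\Lambda_n(Mt_n)=0,\qquad k\Delta_n(z)=O(t_n)\ \text{ for every }z .
\end{equation}
\end{prop}

\begin{pf}
Given $\Gamma_{k+1}=y$, the variable $S_n$ is a constant plus a sum of $k$ independent copies of $Q(\xi)$, with $\xi$ uniform on $(0,y/n)$. Let $\chi$ be the characteristic function of $Q(\xi)$. For $3k/4\le y\le2k$,
$$k(1-|\chi(t)|^2)\ge h_n(t):=\frac k{4u_n^2}\int_0^{u_n/2}\!\!\int_{u_n/2}^{3u_n/4}\big[1-\cos t(Q(v)-Q(w))\big]\,dw\,dv .$$
Hence $|Ee^{itS_n}|\le e^{-h_n(t)/2}+o(1)$, uniformly in $t$. Given $\varepsilon>0$, relation \eqref{conv} provides $M$ such that $h_n(t)\le\varepsilon$ for $0\le t\le1/(Ms_n)$ and large $n$. Average over these $t$ and use $1-x^{-1}\sin x\ge\min(1,x^2)/7$. This gives $\Lambda_n^*(Ms_n)\le112\,\varepsilon$, which proves \eqref{star}.

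The first part of \eqref{T} follows from \eqref{Lam}. It implies that the compound Poisson variable $I_n/t_n$ is tight up to centering. By \eqref{dec}, so is $(1+o_P(1))k\Delta_n(Z_n)/t_n$. This variable is nonnegative with probability at least $1/2-o(1)$, and likewise nonpositive. So it is tight without centering. As $\Delta_n$ is monotone, the second part of \eqref{T} follows.
\end{pf}

\begin{prop}\label{limits}
Let $t_n>0$ satisfy \eqref{T} along a subsequence. Along a further subsequence, $k\Delta_n/t_n$ converges to a nondecreasing function $\varphi$ at its continuity points, and for suitable constants $c_n$,
\begin{equation}\label{pair}
\big((I_n-c_n)/t_n,\;Z_n\big)\dto(V-\sigma Z,\;Z).
\end{equation}
Here $V$ is independent of $Z$ and infinitely divisible, with L\'evy measure $\Pi$ on $(0,\infty)$. Let $\tau^2$ be the variance of the normal component of $V-\sigma Z$. Then:
\begin{enumerate}
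\item $nP(\ln X>Q(u_n)+t_ny)\to\Pi(y,\infty)$ at all continuity points $y>0$.
\item $\Lambda_n(rt_n)\to\tau^2/r^2+\int\min(1,y^2/r^2)\,\Pi(dy)$ for all $r>0$.
\item If $V$ has no normal component, then $\sqrt k\,(Q(xu_n)-Q(u_n))/t_n\to\sigma$ for all $x\in(0,1)$.
\item Let $m$ be a $z$-neighbour of $n$. Then \eqref{pair} and statement 2 hold for $I_m,Z_m,\Lambda_m$, with the same $t_n$ and the same limits. After centering, $S_m/t_n\dto V+\psi(Z+z)$, where $\psi(x)=\varphi(x)-\sigma x$.
\end{enumerate}
\end{prop}

\begin{pf}
Helly's theorem gives $\varphi$. The vector $(I_n/t_n,(k-N_n)/\sqrt k)$ is infinitely divisible and tight up to centering, so a subsequence has an infinitely divisible limit. The jumps of the second coordinate tend to zero, so the limiting L\'evy measure lies on $(0,\infty)\times\{0\}$. Regressing the normal component of the first coordinate on $Z$ gives \eqref{pair}. Statements 1 and 2 are the usual criterion for convergence of infinitely divisible laws \cite[Theorem 15.14]{Kal}.

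After centering, $V$ is the limit of the Poisson integral of $f_n/t_n-\sigma/\sqrt k$ over $(0,u_n]$. By \eqref{Lam} this integrand is $O(k^{-1/2})$ on $[xu_n,u_n]$. If $V$ has no normal component, the same criterion gives
$$\int_x^1\big(\sqrt k\,f_n(yu_n)/t_n-\sigma\big)^2dy\to0,\qquad 0<x<1 .$$
Statement 3 follows by monotonicity.

For statement 4, note that $m\sim n$. The difference $f_m-f_n$ vanishes beyond $\max(u_m,u_n)$ and is bounded by $|Q(u_m)-Q(u_n)|=O(t_n/k)$. So $I_m-\sum_if_n(\Gamma_i/m)$ has variance $O(t_n^2/k)$. Similarly, $N_m-\#\{i:\Gamma_i/m\le u_n\}$ has variance $O(\sqrt k)$. The pair
$$\Big(\sum_if_n(\Gamma_i/m),\ \#\{i:\Gamma_i/m\le u_n\}\Big)$$
has the characteristic exponent of $(I_n,N_n)$ multiplied by $m/n\to1$. This proves \eqref{pair}, and hence statement 2, for $m$. Finally, $\Delta_m(x)=\Delta_n(x+z+o(1))-\Delta_n(z+o(1))$ locally uniformly in $x$, and we apply \eqref{dec} to $S_m$.
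\end{pf}

\subsection{Limits along the whole sequence}

\begin{thm}\label{main}
Let $F$ be any c.d.f. on $(0,\infty)$ and let $k$ be admissible. If \eqref{conv} holds, then $W$ is normal, or lognormal, or stable with index $\alpha\in(0,2)$ and totally skewed to the right.

Constants $a_n,b_n$ that give these limits exist in the following cases.
\begin{enumerate}
\item The limit $e^{\lambda Z}$, $\lambda>0$, occurs if and only if $Q(0+)<\infty$ and
\begin{equation}\label{dl}
\frac{Q(0+)-Q(u_n(z))}{Q(0+)-Q(u_n)}\to e^{\lambda z},\qquad z\in\R .
\end{equation}
\item The stable limit with index $\alpha$ occurs if and only if
\begin{equation}\label{ds}
P(\ln X>\cdot)\in RV_{-\alpha}\qquad\text{and}\qquad k\Delta_n(z)=o(Q(1/n)),\quad z\in\R .
\end{equation}
\item Suppose that $Q(u/2)-Q(u)=O(Q(u/4)-Q(u/2))$ as $u\to0$. Then the normal limit occurs if and only if there are $t_n>0$ such that $\Lambda_n(t_n)+k\Delta_n(1)/t_n$ is bounded away from $0$ and $\infty$, and for all $y>0$ and $z\in\R$,
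\begin{equation}\label{dn}
nP(\ln X>Q(u_n)+t_ny)\to0,\qquad k\big(\Delta_n(z)-z\Delta_n(1)\big)=o(t_n).
\end{equation}
\end{enumerate}
\end{thm}

\begin{pf}
In Steps 1--3 we assume \eqref{conv}. Call a subsequence \emph{good} if $\Lambda_n(s_n)$ is bounded along it. By \eqref{Lam} and \eqref{star}, this is equivalent to $\sqrt k\,d_n=O(s_n)$. Along a good subsequence Proposition \ref{limits} applies with $t_n=s_n$. We call a resulting triple $(V,\sigma,\varphi)$ a \emph{limit point}.

Relation \eqref{conv} also holds along the neighbours $n[z]$. By convergence of types, $V+\psi(Z+z)$ has the type of $W$ for every $z$, and $V+\psi(Z)$ is a translate of $W$. So every limit point is of kind (a) or (b) in Proposition \ref{rigid}. In both cases $\varphi$ is continuous, the convergence to $\varphi$ is locally uniform, and $\varphi(0)=0$.

\medskip
\emph{Step 1. A good subsequence exists.} Otherwise $\sqrt k\,d_n/s_n\to\infty$. Apply Proposition \ref{limits} with $t_n=\sqrt k\,d_n$ along any subsequence. Now $V+\psi(Z)$ is constant, so $V$ is constant and $\varphi(z)=\sigma z$. Statement 3 with $x=1/2$ gives $\sigma=1$. Hence, along the whole sequence,
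$$Q(u_n/5)-Q(u_n/2)=o(d_n),\qquad \sqrt k\,\Delta_n(z)/d_n\to z\quad\text{locally uniformly}.$$

Follow the ladder from $n$ up to the first index $l$ with $u_{n_l}\le u_n/2$. Put $D_j=Q(u_n/5)-Q(u_{n_j})$. For large $n$ and $j<l$ we have $\delta_j\le2d_{n_j}k_{n_j}^{-1/2}$ and $d_{n_j}\le D_j$. Therefore
$$D_{j+1}=D_j-\delta_j\ge D_j\big(1-2k_{n_j}^{-1/2}\big)\ge D_j\,(u_{n_{j+1}}/u_{n_j})^3 .$$
It follows that $D_l\ge D_0/9\ge d_n/9>0$. But $D_l\le Q(u_n/5)-Q(u_n/2)=o(d_n)$, a contradiction.

\medskip
\emph{Step 2. Suppose that some limit point is of kind (b).} Then $W\deq\mathrm{const}+Ce^{\lambda Z}$ with $C\lambda>0$, and $C,\lambda$ are determined by $W$. Along the $z$-neighbours $m$ of a subsequence with a limit point of kind (b), Proposition \ref{limits} gives
\begin{equation}\label{shift}
s_m/s_n\to e^{\lambda z},\qquad \Lambda_m(s_m)\to\sigma^2e^{-2\lambda z}.
\end{equation}
The limit points along $m$ again have constant $V$. Since $W$ is not normal, they are of kind (b).

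For a limit point of kind (a), $\Pi$ would be the L\'evy measure of $W$, and it would be nonzero. By statement 2 of Proposition \ref{limits}, there is thus an $\varepsilon>0$ such that all limit points along
$$G=\{n:\Lambda_n(s_n)\le\varepsilon\}$$
are of kind (b). Taking $\lambda z$ large in \eqref{shift} shows that $G$ is infinite. Moreover,
$$n\in G\ \text{ and $n$ large}\quad\Longrightarrow\quad n[\operatorname{sign}\lambda]\in G .$$
Indeed, a sequence of counterexamples would contradict \eqref{shift}, because $\sigma^2e^{-2|\lambda|}<\varepsilon$.

If $\lambda<0$, iterate this implication from one large element of $G$. The points $u_n$ so obtained decrease to zero. If $\lambda>0$, iterate it from arbitrarily large elements of $G$. The points then increase until they pass a fixed positive level. In both cases every large $m$ satisfies $u_m=u_n(z)$ for some $n\in G$ and $|z|\le2$. So the whole sequence is good and all limit points are of kind (b).

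The limit $\sigma^2e^{-2\lambda z}$ in \eqref{shift} is now bounded in $z$, which forces $\sigma=0$. Thus, along the whole sequence,
\begin{equation}\label{exp}
\Delta_n(z)/a_n\to C(e^{\lambda z}-1),\qquad d_n=o(\sqrt k\,a_n).
\end{equation}
On the ladder starting at $n$ this gives $\delta_0\sim C(1-e^{-\lambda})a_n$, and $\delta_{j+1}/\delta_j\to e^{-\lambda}$ uniformly in $j$.

If $\lambda<0$, then \eqref{ladder} gives $d_n\ge\delta_0e^{|\lambda|(J-1)/2}$. Since $J=[\sqrt k/4]$, this contradicts \eqref{exp}. So $\lambda>0$ and $W$ is lognormal. Also $Q(0+)-Q(u_n)=\sum_j\delta_j\sim Ca_n$, and \eqref{exp} becomes \eqref{dl}.

\medskip
\emph{Step 3. Suppose that all limit points are of kind (a).} Then $W$ is infinitely divisible, and all limit points have the L\'evy measure $\Pi$ of $W$. If $\Pi=0$, then $W$ is normal. Let $\Pi\ne0$.

We first identify $\Pi$. Take a good subsequence with a limit point, and let $m/n\to c>1$. Then $u_m/u_n\to c^{\theta-1}<1$, and \eqref{Lam} gives
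\begin{equation}\label{base}
0\le Q(u_m)-Q(u_n)\le Q(u_m/2)-Q(u_n)=O(s_n/\sqrt{k_n}).
\end{equation}
So $mP(\ln X>q_m+s_ny)\to c\,\Pi(y,\infty)$ at continuity points, both for $q_m=Q(u_m)$ and for $q_m=Q(u_m/2)$.

If $s_m/s_n\to0$ along a subsequence, then along it $\liminf\Lambda_m^*(Ms_m)\ge c\,\Pi(y,\infty)$ for all $M$ and $y$. This contradicts \eqref{star}. Hence $s_n=O(s_m)$, and by \eqref{base} the sequence $m$ is good. Its limit points have L\'evy measure $\Pi\ne0$. So $s_m/s_n$ is bounded, and each of its limits $r$ satisfies
$$c\,\Pi(ry,\infty)=\Pi(y,\infty),\qquad y>0 .$$
This equation has at most one solution $r=r(c)$, which is increasing and multiplicative in $c$. Therefore $r=c^{1/\alpha}$ and $\Pi(y,\infty)=Ky^{-\alpha}$ for some $K,\alpha>0$. Since $\Pi$ is a L\'evy measure, $\alpha<2$.

Next we exclude a normal component. Put $L=\int\min(1,y^2)\,\Pi(dy)$ and $e_n=\Lambda_n(s_n)-L$, so that $e_n\to\tau^2$ along our subsequence. Since $u_m<u_n$,
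$$\Lambda_m(s_m)\le\frac mn\,\Lambda_n(s_m)\to c^{1-2/\alpha}\tau^2+L .$$
Let $\eta=2^{1-2/\alpha}<1$. Arguing by subsequences, we obtain along every good subsequence
\begin{equation}\label{contract}
\max_{2n\le m\le4n}e_m\le\eta\,e_n+o(1).
\end{equation}
Choose $K_0>0$ such that $e_n\le K_0$ infinitely often. By \eqref{contract}, this inequality passes from a large $n$ to all of $[2n,4n]$, and so it holds for all large $n$. Thus the whole sequence is good, and \eqref{contract} gives $e_n\to0$.

Every limit point now has $\tau=\sigma=0$, and $d_n=o(\sqrt k\,a_n)$ by statement 3 of Proposition \ref{limits}. Also $\varphi(z)=\beta z$, where $\beta\ge0$ and $\beta^2$ is the variance of the normal component of $W$. The sequence $s_n$ is regularly varying with index $1/\alpha$, so $a_n$ is regularly varying too. If $\beta>0$, then $\delta_j\sim\beta a_{n_j}$ is at least a fixed multiple of $a_n$ for $j<J$. By \eqref{ladder}, $d_n$ is then at least a fixed multiple of $\sqrt k\,a_n$, a contradiction. So $\beta=0$ and $W$ is stable.

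Summing \eqref{base} along $m,[m/2],[m/4],\dots$ gives $Q(u_m)=o(s_m)$. Hence $nP(\ln X>s_ny)\to Ky^{-\alpha}$ for all $y>0$. So the tail of $\ln X$ is regularly varying with index $-\alpha$, and $Q(1/n)\sim K^{1/\alpha}s_n$. Together with $\varphi=0$, this is \eqref{ds}. The classification is proved, and so is the necessity in 1 and 2.

\medskip
\emph{Step 4. Sufficiency in 1 and 2.} Assume \eqref{dl} and put $\ell=Q(0+)-Q$. Then
$$\hg_{k,n,0}=\ell(\Gamma_{k+1}/n)-\frac1k\sum_{i\le k}\ell(\Gamma_i/n).$$
For every $M$ the average is at most $\ell(u_n(-M))+O_P(k^{-1/2})\,\ell(\Gamma_{k+1}/n)$. So it is $o_P(\ell(u_n))$, and $\hg_{k,n,0}/\ell(u_n)\dto e^{\lambda Z}$.

Assume \eqref{ds} and put $t_n=Q(1/n)$. Then $Q(u_n)=o(t_n)$, so the tails of the L\'evy measures of $I_n/t_n$ converge to $y^{-\alpha}$. By Karamata's theorem, the upper limit of their second moments over $(0,\varepsilon]$ is $O(\varepsilon^{2-\alpha})$. So $I_n/t_n$ has the stable limit after centering. The last term in \eqref{dec} is $o_P(t_n)$.

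\medskip
\emph{Step 5. Statement 3.} If \eqref{conv} holds, then \eqref{star} gives $\sqrt k\,(Q(u_n/4)-Q(u_n/2))=O(s_n)$. By the growth condition the whole sequence is good. If $W$ is normal, every limit point has $\Pi=0$, a linear $\varphi$, and $\tau^2+\varphi(1)>0$. So the conditions hold with $t_n=s_n$.

Conversely, the conditions imply \eqref{T}, and every limit $V+\psi(Z)$ in Proposition \ref{limits} is normal or constant. If it were constant, $V$ would be constant and $\varphi(z)=\sigma z$ with $\sigma>0$. Statement 3 of that proposition would then contradict the growth condition. So every subsequence contains one along which the estimator is asymptotically normal. Centering at the median and dividing by the interquartile range gives convergence of the whole sequence.
\end{pf}

\noindent{\it Note:} 1. Each law in the list occurs for each admissible $k$. For the normal, stable and lognormal limits take, respectively, for small $u$,
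$$Q(u)=-\ln u,\qquad Q(u)=u^{-1/\alpha},\qquad Q(u)=-\exp\Big(-\lambda\int_u^{1/2}\sqrt{\kappa(v)}\,\frac{dv}v\Big).$$

2. The growth condition in statement 3 holds whenever $\ln X$ is in a max-domain of attraction.

3. The statistic $\hg_{k,n,0}$ is the empirical mean excess of $\ln X$ over an order statistic, and the law of $\ln X$ is arbitrary. So the theorem also lists the limit laws of the ordinates of the mean excess plot.

\section{Asymptotic normality of the generalized Hill estimator for regularly varying tails}

In this section $\bar F\in RV_{-1/\gamma}$ with $\gamma>0$, and $p\gamma<1/2$. Put $h_p(y)=(e^{py}-1)/p$ and $L_p(y)=-\ln(1-py)/p$, both equal to $y$ for $p=0$. The population version of the estimator is
$$\gamma_p(u)=\frac{M_p(u)}{1+pM_p(u)},\qquad M_p(u)=\int_0^1h_p(Q(ux)-Q(u))\,dx .$$
By Potter's bounds the integrand converges in $L^2(0,1)$ to $h_p(-\gamma\ln x)$. For uniform $x$ this limit has mean $\gamma/(1-p\gamma)$ and standard deviation $v_p/(1-p\gamma)$, where $v_p=\gamma/\sqrt{1-2p\gamma}$. In particular $\gamma_p(u)\to\gamma$.

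We use Karamata's representation in the exact form
\begin{equation}\label{kar}
Q(u)-Q(w)=L_p(\gamma_p(w))-L_p(\gamma_p(u))+\int_u^w\gamma_p(v)\frac{dv}v .
\end{equation}
For $p\ne0$ it follows from $Q(u)+L_p(\gamma_p(u))=p^{-1}\ln\big(u^{-1}\int_0^ue^{pQ}\big)$, whose derivative is $-\gamma_p(u)/u$ a.e. For $p=0$ the right-hand side is replaced by $u^{-1}\int_0^uQ$.

\begin{prop}\label{lin}
For every sequence $k\to\infty$ with $k/n\to0$, there are $Y_n$ with $(Y_n,Z_n)\dto(Y,Z)$ such that
\begin{equation}\label{expand}
\frac{\sqrt k\,(\hg_{k,n,p}-\gamma_p(u_n))}{1-p\gamma}=v_pY_n-\gamma Z_n+(1+o_P(1))\sqrt k\,\Delta_n(Z_n)+o_P(1).
\end{equation}
\end{prop}

\begin{pf}
Let $\xi_n=\Delta_n(Z_n)$, which is $o_P(1)$, and let $\widetilde M=k^{-1}\sum_{i\le k}h_p(Q(\Gamma_i/n)-Q(u_n))$. Then
$$\hg_{k,n,p}=\frac{\widehat M}{1+p\widehat M},\qquad \widehat M=\widetilde M+(1+p\widetilde M)\,h_p(\xi_n).$$
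Summing over $i\le N_n$ instead of $i\le k$ changes $\widetilde M$ by $O_P(|\xi_n|/\sqrt k)$. The new sum is a Poisson integral whose integrand converges in $L^2$. Hence $\sqrt k(1-p\gamma)(\widetilde M-M_p(u_n))$ converges to $v_pY-\gamma Z$, jointly with $Z_n\dto Z$. It remains to use $1+p\widetilde M\to1/(1-p\gamma)$ in probability and the delta method.
\end{pf}

\begin{thm}\label{rv}
Let $k$ be nondecreasing or admissible. Every nondegenerate limit of $(\hg_{k,n,p}-b_n)/a_n$ is normal. For admissible $k$, constants $a_n,b_n$ giving such a limit exist if and only if
\begin{equation}\label{loclin}
\Delta_n(z)-z\Delta_n(1)=o\big(k^{-1/2}+\Delta_n(1)\big),\qquad z\in\R .
\end{equation}
In particular, their existence does not depend on $p$.
\end{thm}

\begin{pf}
Let $W$ be a nondegenerate limit, and put $\varepsilon_n=(1-p\gamma)/(\sqrt k\,a_n)$. Suppose that $\varepsilon_n\to\infty$ along a subsequence. Then the right-hand side of \eqref{expand} tends to zero after centering. As in Proposition \ref{tight}, $\sqrt k\,\Delta_n$ is locally bounded. Helly's theorem then gives a function $\varphi$ for which $v_pY-\gamma Z+\varphi(Z)$ is constant, which is impossible. So $\varepsilon_n$ is bounded.

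In the same way, every subsequence contains one along which $\varepsilon_n\to\varepsilon$ and $(1-p\gamma)\Delta_n/a_n\to\varphi$. For a $z$-neighbour $m$, \eqref{expand} shows that, after centering,
$$\hg_{k_m,m,p}/a_n\dto\varepsilon v_pY+\psi(Z+z),\qquad\psi(x)=\varphi(x)-\varepsilon\gamma x .$$
So Proposition \ref{rigid} applies along every subsequence that has $z$-neighbours for all $z$.

We claim that there are $w_i\to0$ such that $\kappa\sim\kappa_i:=\kappa(w_i)$ uniformly on
$$\mathcal J_i=\big[w_i\exp(-\kappa_i^{-1/4}),\;w_i\big].$$
This is clear for admissible $k$. For nondecreasing $k$ the function $\kappa$ is nonincreasing, and we use Borel's growth argument. If the claim failed, there would be $\eta>0$ with $\kappa(we^{-\kappa(w)^{-1/4}})>(1+\eta)\kappa(w)$ for all small $w$. Iterating, we would find $\kappa$ unbounded on a set bounded away from zero, which is absurd.

Let $u$ lie in the middle third of $\mathcal J_i$. By \eqref{hit}, $n=m(u)$ has $z$-neighbours for all $z$. If $W$ is not normal, all limits along such $n$ are of kind (b). So $\varepsilon=0$ and $\varphi(z)=C(e^{\lambda z}-1)$, with $C,\lambda$ determined by $W$.

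Consider the increments of $Q$ along a geometric grid of ratio $1-\kappa_i^{-1/2}$ in that middle third. Their number is of order $\kappa_i^{1/4}$, and the ratios of consecutive increments tend uniformly to $e^{-\lambda}\ne1$. For large $i$, each increment exceeds $\kappa_i^{-1/2}$ because $\varepsilon=0$, and is less than one by regular variation. These statements are incompatible. Hence $W$ is normal.

For admissible $k$, all subsequential limits are therefore of kind (a), with $\varepsilon+\varphi(1)>0$. This gives \eqref{loclin}. Conversely, \eqref{loclin} holds locally uniformly by monotonicity. It turns the right-hand side of \eqref{expand} into
$$v_pY_n+\big(\sqrt k\,\Delta_n(1)-\gamma\big)Z_n+o_P\big(1+\sqrt k\,\Delta_n(1)\big),$$
which is asymptotically normal after scaling.
\end{pf}

For inference the centering must be $\gamma$ itself. The next theorem shows that the usual central limit theorem is then the only limit theorem possible.

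\begin{thm}\label{second}
Let $k$ be admissible with index $\theta$, and put $\rho=-\theta/(2-2\theta)$. The following are equivalent.
\begin{enumerate}
\item For some $p<1/(2\gamma)$ and some $a_n>0$, $(\hg_{k,n,p}-\gamma)/a_n$ has a nondegenerate limit.
\item For some $\mu\in\R$, locally uniformly in $x>0$,
\begin{equation}\label{so}
\sqrt k\,\big(\ln U(xn/k)-\ln U(n/k)-\gamma\ln x\big)\to\mu\int_1^xy^{\rho-1}dy .
\end{equation}
\item For some $\mu\in\R$ and every $p<1/(2\gamma)$,
$$\sqrt k\,(\hg_{k,n,p}-\gamma)\dto N\Big(\frac{\mu(1-p\gamma)}{1-p\gamma-\rho},\ \frac{\gamma^2(1-p\gamma)^2}{1-2p\gamma}\Big).$$
\end{enumerate}
The constant $\mu$ is the same in 2 and 3.
\end{thm}

\begin{pf}
Clearly 3 implies 1.

\emph{1 implies 2.} By Theorem \ref{rv} the limit $W$ is normal. Take a subsequence as in the proof of that theorem. Then $\psi(z)=\beta_1z$ for some $\beta_1$. By \eqref{expand}, $(\gamma_p(u_n)-\gamma)/a_n$ converges to some $\beta_0$. Since $L_p'(\gamma)=1/(1-p\gamma)$, identity \eqref{kar} gives
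\begin{equation}\label{bias}
\frac{\gamma_p(u_n(z))-\gamma}{a_n}\to\beta_0+\beta_1z\quad\text{locally uniformly}.
\end{equation}
For $m=n[z]$, relations \eqref{expand} and \eqref{bias} yield
$$\frac{\hg_{k_m,m,p}-\gamma}{a_n}\dto\beta_0+\beta_1z+\beta_1Z+\varepsilon v_pY .$$
The centering is $\gamma$ for both $m$ and $n$, so this limit has the law of a positive multiple of $W$. Its variance does not depend on $z$, so the multiple is one. Comparing means gives $\beta_1=0$.

Thus $W$ is $N(\beta_0,\varepsilon^2v_p^2)$. So $\varepsilon>0$, and neither $\varepsilon$ nor $\beta_0$ depends on the subsequence. By \eqref{bias} and \eqref{hit},
$$\sqrt{\kappa(u)}\,(\gamma_p(u)-\gamma)\to b:=(1-p\gamma)\beta_0/\varepsilon,\qquad u\to0 .$$
We have $\sqrt{\kappa(u)/\kappa(u/x)}\to x^\rho$ locally uniformly. Hence \eqref{kar} gives, locally uniformly,
$$\sqrt{\kappa(u)}\,\big(Q(u/x)-Q(u)-\gamma\ln x\big)\to\frac{b(1-x^\rho)}{1-p\gamma}+b\int_1^xy^{\rho-1}dy .$$
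This is \eqref{so} with $\mu=b(1-p\gamma-\rho)/(1-p\gamma)$.

\emph{2 implies 3.} Under \eqref{2rv} this implication is known \cite{BSS,BGP,PV}, and the general case is similar. Local uniformity in \eqref{so} gives $\sqrt k\,\Delta_n(z)\to\gamma z$. So the right-hand side of \eqref{expand} tends to $v_pY$.

Put $R(u,x)=Q(ux)-Q(u)+\gamma\ln x$. By \eqref{hit} and \eqref{so}, $\sqrt{\kappa(u)}\,R(u,x)\to\mu\int_1^{1/x}y^{\rho-1}dy$ locally uniformly as $u\to0$. Sum over dyadic steps and use Potter's bounds for $\kappa$. For every $\eta>0$, all small $u$ and all $x\le1$, we get
$$|R(u,x)|\le\eta(1+|\ln x|),\qquad\sqrt{\kappa(u)}\,|R(u,x)|\le C_\eta x^{-\eta}.$$
Dominated convergence now gives
$$\sqrt{\kappa(u)}\Big(M_p(u)-\frac\gamma{1-p\gamma}\Big)\to\mu\int_0^1x^{-p\gamma}\int_1^{1/x}y^{\rho-1}dy\,dx=\frac\mu{(1-p\gamma)(1-p\gamma-\rho)} .$$
Passing from $M_p$ to $\gamma_p$ multiplies this limit by $(1-p\gamma)^2$.
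\end{pf}

\begin{cor}\label{gel}
The tail is second order regularly varying if and only if, for some admissible $k$, some $p<1/(2\gamma)$ and some $a_n>0$, the sequence $(\hg_{k,n,p}-\gamma)/a_n$ has a nondegenerate limit other than a centered normal law.
\end{cor}

\begin{pf}
If such a limit exists, then $\mu\ne0$ in Theorem \ref{second}. So \eqref{2rv} holds with $\mathcal A(t)=\mu/\sqrt{\kappa(1/t)}$.

Conversely, assume \eqref{2rv}. By the smooth variation theorem there is a differentiable $g\sim\mathcal A^{-2}$ with $tg'(t)/g(t)\to-2\rho$. Let $t(x)$ solve $tg(t)=x$ for large $x$, and put $k_n=[g(t(n))]$. The function $g(t(x))$ is regularly varying with index $-2\rho/(1-2\rho)$, and its derivative tends to zero. So $k$ is admissible, and \eqref{so} holds with $\mu=\pm1$.
\end{pf}

\noindent{\it Note:} For $p=0$ and $a_n\to0$, regular variation need not be assumed in statement 1 of Theorem \ref{second}. Convergence of the Hill estimator in probability to $\gamma>0$, along one sequence with $k_{n+1}/k_n\to1$, already implies $\bar F\in RV_{-1/\gamma}$ (Mason \cite{Mas}; see \cite[Theorem 3.2.4]{HF}).

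\begin{ex}[\textbf{Hall/Weiss distribution}]
Examples 1--3 of \cite{JS} were proposed as second order regularly varying tails for which no $k$ gives a finite nonzero mean. Corollary \ref{gel} shows that no such tail exists. For instance, let $\bar F(x)=(1+x^{-1})/(2x)$ for $x>1$. Then $\ln U(t)=\ln(t/2)+2/t+O(t^{-2})$. For $k=[n^{2/3}]$, relation \eqref{so} holds with $\rho=-1$ and $\mu=-2$. So $\sqrt k(\hg_{k,n,0}-1)\dto N(-1,1)$. The factor that multiplies $\sqrt k$ in the computation of the mean in \cite{JS} is asymptotic to $-k/n$, and so tends to zero.
\end{ex}

\begin{ex}[\textbf{Index one}]
The statement quoted in Section 1.3 does fail at the endpoint $\theta=1$, unless one admits $\rho=-\infty$. Let $Q(e^{-y})=\gamma y+e^{-y^2}$ for large $y$. The von Mises condition holds. Define $y_n$ by $n=\exp(2y_n^2+y_n)$, and put $k=[\exp(2y_n^2)]$. This sequence is regularly varying with index one. We have $\sqrt k\,\Delta_n(z)\to\gamma z$ and $\gamma_0(e^{-y})-\gamma\sim-e^{-y^2}$. By \eqref{expand}, $\sqrt k(\hg_{k,n,0}-\gamma)\dto N(-1,\gamma^2)$. But \eqref{2rv} fails, because the ratio of its numerators at $x=1/2$ and $x=2$ is unbounded.
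\end{ex}

\section{How irregular may $k$ be?}

The condition $(k_n-k_{n+1})_+=o(\sqrt{k_n})$ was used only to obtain \eqref{hit}. Without it no classification is possible, even for regularly varying tails. The construction is in the spirit of \cite{BH}.

\begin{thm}\label{any}
Let $W$ be any nondegenerate random variable. Let $\gamma>0$, $\theta\in(0,1)$ and $w_n\to\infty$. There are $F$ with $\bar F\in RV_{-1/\gamma}$ and $k_n\sim n^\theta$, with $k_n-k_{n+1}\le w_n\sqrt{k_n}$ for large $n$, such that for every $p<1/(2\gamma)$ and suitable $a_n,b_n$,
$$(\hg_{k,n,p}-b_n)/a_n\dto W .$$
\end{thm}

\begin{pf}
Write $W\deq q(Z)$ with $q$ nondecreasing and right-continuous. Starting from a small $x_1>0$, define
$$\kappa_j=x_j^{-\theta/(1-\theta)},\qquad\omega_j=\min\Big\{\kappa_j^{1/4},\ \tfrac12\inf_{n\ge\kappa_j/x_j}w_n\Big\},\qquad x_{j+1}=x_j\Big(1-\frac{\omega_j}{\sqrt{\kappa_j}}\Big).$$
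Then $x_j\downarrow0$, $x_{j+1}/x_j\to1$ and $\omega_j\to\infty$. For $x_{j+1}<n^{\theta-1}\le x_j$ put $k_n=[nx_j]$. Then $k_n\sim n^\theta\sim\kappa_j$ and $u_n=x_j(1+O(1/k_n))$. The sequence drops only when $j$ changes, and then by $(1+o(1))\omega_j\sqrt{k_n}\le w_n\sqrt{k_n}$.

Choose $l_j\to\infty$ so slowly that $l_j+|q(l_j)|+|q(-l_j)|=o(\sqrt{\omega_j})$. Put $q_j(z)=q(\max(-l_j,\min(z,l_j)))$, and define $F$ by
$$Q(u)=-\gamma\ln u+\sum_j\sqrt{\frac{\omega_j}{\kappa_j}}\,\Big[q(l_j)-q_j\big(\sqrt{\kappa_j}\,(u/x_j-1)\big)\Big].$$
For each $u$ the sum has finitely many nonzero terms. The $j$th term is nonincreasing and varies only where $|u/x_j-1|\le l_j/\sqrt{\kappa_j}$. These windows are eventually disjoint. The total variation of the $j$th term is $o(\omega_j/\sqrt{\kappa_j})=o(\ln(x_j/x_{j+1}))$. Hence $\bar F\in RV_{-1/\gamma}$.

For fixed $z$, the quantity $\sqrt{\kappa_j/\omega_j}\,\Delta_n(z)$ equals $q(z+o(1))+o(1)$ up to a bounded term that does not depend on $z$. Dividing \eqref{expand} by $\sqrt{\omega_j}$ and centering gives the limit $q(Z)$.
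\end{pf}

\section{Discussion and conclusions}

Along admissible sequences the Hill estimator has three kinds of limit laws, whatever the underlying distribution. The lognormal laws need a finite right endpoint, and the stable laws need a tail that decreases like a power of $\ln x$. No sum of a normal and a non-normal stable variable occurs. Neither does the reflected lognormal law, although it is a limit law of the threshold order statistic.

For regularly varying tails, Theorem \ref{second} answers the question of \cite{JS}. A limit with nonzero mean requires second order regular variation. A centered limit does not. It requires exactly that the remainder in \eqref{so} be $o(k^{-1/2})$, whatever its shape. No other scaling and no other $p<1/(2\gamma)$ gives a limit law around $\gamma$ under a weaker condition.

Some cases are not covered. For arbitrary $F$ we have treated only $p=0$ and admissible $k$, and we do not know whether monotonicity of $k$ alone suffices in Theorem \ref{main}, as it does in Theorem \ref{rv}. The normal domain of attraction is described only under the growth condition in statement 3 of Theorem \ref{main}.

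\end{document}
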